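# Edge Supermodularity in the Linear Threshold Model by Leaving One Node Out

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does cutting a link achieve less once other links have been cut? Khalil, Dilkina and Song proved that expected spread in the *linear threshold model* is monotone and *supermodular* in the set of edges deleted, and likewise in the set of edges added. The setting is a finite directed graph with independent uniform thresholds and fixed nonnegative weights, where the weights into each node, including those of candidate edges, sum to at most one. Their proof and the shorter ones that followed rest on the equivalence between threshold cascades and random live-edge graphs. We prove the full theorem directly from the definition of the model. Leaving out one node and averaging over its threshold gives a known recursion, which we derive in a few lines. The recursion makes the spread a polynomial in the edge weights with nonnegative coefficients, and the theorem can be read off from this. The proof uses no live-edge graphs, no paths and no cited results.

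**Keywords:** linear threshold model; supermodularity; edge deletion; edge addition

## 1. INTRODUCTION

One way to contain or encourage a cascade is to change the links along which it travels. For the linear threshold (LT) model, Khalil, Dilkina and Song [5] showed that the objective functions of edge deletion and edge addition are monotone and supermodular. This is their main theorem ([5], Thms. 5–7), and the guarantees of their algorithms depend on it. Our aim is a simpler proof.

**Related work.** Kempe, Kleinberg and Tardos [4] showed that the final active set of an LT cascade is distributed as the set reachable from the sources in a random *live-edge graph*, where each node keeps at most one incoming edge. The proof in [5] starts from that theorem and adds four propositions relating the live-edge spaces of different networks.

Shorter proofs use the fact that a live-edge graph has at most one path from a source to a given node. Nguyen et al. [6] express the reduction in spread through the probability that the deleted edges meet a random self-avoiding walk. Sun, Rui and Chen ([7], Lemma 1) compare marginal losses along the unique path, for simultaneous sources and for deletions of both nodes and edges. Theirs is the simplest earlier proof we know. Related arguments treat competing cascades [3] and node blocking [9]. All of these rely on a live-edge equivalence.

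A separate line of work seeks formulas for the spread in a fixed network. Chen, Yuan and Zhang [1] give a linear recursion for activation probabilities in acyclic graphs. Closest to this paper, Venkatramanan and Kumar ([8], Lemma 3.1) remove a node to obtain a recursion, valid in any graph, for the probability of activation at a given step. Our Prop. 1 is their identity summed over the steps, and the idea of removing the node is theirs. They expand the spread as a sum over simple paths, as do Goyal, Lu and Lakshmanan [2]. Our Prop. 2 is a weak form of that expansion. Those papers use their formulas to select sources.

**Our contributions.** We show that the node-removal idea is enough for both modification problems:

> **Edge deletion:** the expected spread is a monotonically decreasing, supermodular function of the deleted edges.
>
> **Edge addition:** the expected spread is a monotonically increasing, supermodular function of the added edges.

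The assumptions are those of [5]. Thresholds are independent and uniform on $[0,1]$. Weights are nonnegative and are not renormalized after a modification, and the weights into each node, candidate edges included, sum to at most one. Cycles and any set of sources are allowed.

Neither the theorem nor the recursion is new. The contribution is the short route from one to the other, which removes the live-edge equivalence from the proof. Section 5 compares the two routes. We do not revisit the algorithms of [5].

## 2. LINEAR THRESHOLD MODEL

### 2.1 Cascade Process

An *influence graph* $G=(V,E,w)$ is a finite directed graph whose edge weights are *admissible*, meaning that

$$w(e)\ge 0\ \text{ for all } e\in E,\qquad \sum_{u:(u,v)\in E}w(u,v)\le 1\ \text{ for all } v\in V. \tag{1}$$

For $U\subseteq V$, write $w(U,v)$ for the total weight of the edges from $U$ to $v$.

Fix a set $B\subseteq V$ of sources. The nodes draw independent thresholds $\theta_v$, uniform on $[0,1]$, and the active sets evolve by

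$$C_0=B,\qquad C_{t+1}=C_t\cup\{v: w(C_t,v)\ge\theta_v\}.$$

After finitely many steps they reach a final set $C_\infty$.

### 2.2 Activation Probabilities

Let $p(v,G)=\Pr[v\in C_\infty]$. The *influence* of $B$ is

$$\sigma(B,G)=\mathbb E\,|C_\infty|=\sum_{v\in V}p(v,G). \tag{2}$$

The function $\sigma(a,G)$ of [5] is the case $B=\{a\}$.

We write $G\setminus S$ and $G\cup S$ for the graphs obtained by deleting or adding an edge set $S$, with all other weights unchanged. We write $G-v$ for the influence graph obtained by removing a node $v\notin B$ and its incident edges. Its source set is still $B$.

## 3. STRUCTURE OF THE INFLUENCE FUNCTION

Supermodularity can fail when the thresholds are fixed. Take a source $a$ and two other nodes $b,v$, with $w(a,b)=1$, $w(a,v)=w(b,v)=1/2$ and $\theta_b=\theta_v=1/3$. Deleting one edge into $v$ loses nothing, but deleting the second as well loses a node. A proof must therefore average over the thresholds at some point.

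The two properties in this section show that it is enough to average over one threshold at a time. Their proofs, which are short, are in the appendix.

### 3.1 Leaving One Node Out

A node has no effect on the cascade before it is activated. We can therefore decide whether $v$ is activated by running the cascade to the end without $v$, and consulting $\theta_v$ only afterwards.

**PROPOSITION 1** (cf. [8]). *For every influence graph $G$ and every node $v\notin B$,*

$$p(v,G)=\sum_{u\ne v:\,(u,v)\in E}w(u,v)\,p(u,G-v). \tag{3}$$

### 3.2 Nonnegative Coefficients

The right side of Eq. (3) refers to a smaller graph and involves only addition and multiplication. This gives the second property.

**PROPOSITION 2.** *For fixed $V$, $E$ and $B$, there is a polynomial $Q$ with nonnegative coefficients, in one variable per edge, such that $\sigma(B,(V,E,w))=Q(w)$ for all admissible $w$.*

Now fix $w$. For each term $m$ of $Q$, let $c_m\ge0$ be its value at $w$, and let $E_m$ be the set of edges whose variables occur in it. Deleting edges has the same effect on the cascade as setting their weights to zero. The new weights are still admissible, and every term containing a deleted edge vanishes. Hence, for all $S\subseteq E$,

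$$\sigma(B,G\setminus S)=\sum_{m:\ E_m\cap S=\emptyset}c_m. \tag{4}$$

## 4. NETWORK OPTIMIZATION

A set function $f$ is *supermodular* if, whenever $S\subseteq T$ and $e\notin T$,

$$f(S\cup\{e\})-f(S)\le f(T\cup\{e\})-f(T). \tag{5}$$

Monotonicity is meant in the weak sense.

The objective in [5] is the *susceptibility* $\sum_{a\in A}\sigma(\{a\},G)$ of the graph to a set $A$ of possible sources, optionally weighted by their probabilities. Nonnegative linear combinations preserve monotonicity and Eq. (5). Each theorem below therefore holds for the susceptibility as well.

### 4.1 Edge Deletion Problem

Let $G$ be an influence graph and $B\subseteq V$. By Eq. (4), the *marginal loss* from deleting an edge $e\in E\setminus S$ is

$$\Delta(e\mid S):=\sigma(B,G\setminus S)-\sigma(B,G\setminus(S\cup\{e\}))=\sum_{m:\ e\in E_m,\ E_m\cap S=\emptyset}c_m. \tag{6}$$

**THEOREM 3 (Monotonicity).** *For every influence graph $G$ and source set $B$, the function $S\mapsto\sigma(B,G\setminus S)$ on subsets of $E$ is monotonically decreasing.*

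PROOF. Every summand in Eq. (6) is nonnegative. □

**THEOREM 4 (Supermodularity).** *For every influence graph $G$ and source set $B$, the function $S\mapsto\sigma(B,G\setminus S)$ on subsets of $E$ is supermodular.*

PROOF. Enlarging $S$ can only remove summands from Eq. (6). So $\Delta(e\mid S)\ge\Delta(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$, which is Eq. (5). □

### 4.2 Edge Addition Problem

Here we start from a subgraph $G'=(V,E',w)$ of an influence graph $G=(V,E,w)$ and add edges from $D=E\setminus E'$. As in [5], the result follows by taking complements.

**THEOREM 5.** *For every such pair $G',G$ and every source set $B$, the function $S\mapsto\sigma(B,G'\cup S)$ on subsets of $D$ is monotonically increasing and supermodular.*

PROOF. Since $G'\cup S=G\setminus(D\setminus S)$, the gain from adding $e\in D\setminus S$ is $\Delta(e\mid D\setminus(S\cup\{e\}))$. By Eq. (6), this gain is nonnegative and can only grow as $S$ grows. □

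### 4.3 Node Problems

The node versions mentioned in [5], and the mixed version of [7], follow in the same way. Allow $S$ to contain non-source nodes as well as edges, where deleting a node also deletes its incident edges.

**COROLLARY 6.** *Let $G$ be an influence graph with source set $B$, and let $D\subseteq E\cup(V\setminus B)$. On subsets of $D$, the function $S\mapsto\sigma(B,G\setminus S)$ is decreasing, the function $S\mapsto\sigma(B,G\setminus(D\setminus S))$ is increasing, and both are supermodular.*

PROOF. An isolated non-source node is activated with probability zero. Deleting a non-source node therefore has the same effect on $\sigma$ as deleting its incident edges. So Eq. (4) remains true once each $E_m$ is enlarged to include the endpoints of its edges. The proofs of Thms. 3–5 then apply unchanged. □

## 5. COMPARISON WITH EARLIER PROOFS

Written out from the definition of the model, the unique-path proof in [7] has four steps.

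1. Construct the random live-edge graph and prove that it gives the same distribution of active sets as the cascade. The proof in [4] exposes both processes round by round. It checks that, given the history, an inactive node joins next with the same probability in each, namely $w(C_t\setminus C_{t-1},v)/(1-w(C_{t-1},v))$.
2. Check that deleting $S$ from a random live-edge graph of $G$ gives a correctly distributed live-edge graph of $G\setminus S$.
3. Show that a reachable node has a unique live path back to the first source encountered.
4. Compare marginal losses along that path, and average.

The proof in [5] also uses steps 1 and 3, with its four propositions in place of step 2.

Equation (6) is our counterpart of step 4. The saving is in steps 1–3, which are replaced by the two proofs in the appendix. Step 1, which the earlier papers cite, is where they average over the thresholds. It determines the joint distribution of all activations, whereas Eq. (2) needs only the probability for each single node. That probability can be found without a second random model and without conditioning on the history of the cascade. The one probabilistic fact required is that $\Pr[\theta\le W]=\mathbb E\,W$ when $\theta$ is uniform on $[0,1]$ and $W\in[0,1]$ is independent of $\theta$.

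## APPENDIX

**Proof of Prop. 1.** Run the cascade on $G-v$ with the same thresholds, and call its active sets $R_t$. An inactive node contributes no weight to any other node, so $C_t=R_t$ as long as $v\notin C_t$.

If $v$ is first active at step $t+1$, then $\theta_v\le w(R_t,v)\le w(R_\infty,v)$. If $v$ is never active, then $C_\infty=R_\infty$ and $\theta_v>w(R_\infty,v)$. Thus

$$v\in C_\infty\iff\theta_v\le w(R_\infty,v).$$

The quantity $w(R_\infty,v)$ lies in $[0,1]$ by Eq. (1). It is determined by the other thresholds, so it is independent of $\theta_v$. Therefore

$$p(v,G)=\mathbb E\,[w(R_\infty,v)]=\sum_{u\ne v:\,(u,v)\in E}w(u,v)\Pr[u\in R_\infty],$$

which is Eq. (3). □

**Proof of Prop. 2.** By Eq. (2), it suffices to prove the claim for each $p(v,G)$. We use induction on $|V|$. If $v\in B$, then $p(v,G)=1$. Otherwise, Eq. (3) writes $p(v,G)$ as a sum of products $w(u,v)\,p(u,G-v)$, and this sum is empty when $|V|=1$. By induction each $p(u,G-v)$ is a polynomial in the weights with nonnegative coefficients, and hence so is $p(v,G)$. □
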